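# On the number of deletions that can be undone at the output of a binary deletion channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $W_{n,k}$ be the channel that keeps $k$ uniformly chosen bits of an $n$-bit input, and let $k/n\to1-d$ with $d\in(0,1)$ fixed. Dalai showed that its capacity per bit tends to that of the deletion channel with deletion probability $d$. This paper asks whether such channels can simulate one another in total variation, uniformly over the input. We prove that a receiver who knows nothing about the input can undo polynomially many deletions: it can turn the output of $W_{n,k}$ into that of $W_{n,k+m}$, with vanishing error, for $m$ a positive power of $n$. The best exponent is strictly below $1/2$ for every $d$, and it equals $1/2-\Theta(1/\ln\frac1{1-d})$ as $d\to1$. As a consequence, we find the limiting deficiencies between exact and independent deletions. In particular, the Le Cam distance from the deletion channel to the nearest $W_{n,k}$ tends to $1/2$.

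## I. Introduction

The binary deletion channel $W_n^d$ removes each of its $n$ input bits independently with probability $d$. The exact deletion channel $W_{n,k}$ keeps a uniformly chosen set of $k$ positions. In both cases the receiver sees the surviving bits in order, without their positions. The exact channel was used in [2], [3] to bound the capacity of the first one, and Dalai [1, Theorem 1] proved that the two capacities per bit have the same limit when $k/n\to1-d$. Passing from one model to the other is now a standard step (see, for example, [4], [5]).

The argument of [1] rests on two observations. The first is that $W_{n,k}$ can be obtained from $W_{n,k+m}$ by deleting $m$ more bits. The second is that $W_n^d$ is well approximated, as far as capacity is concerned, by $W_{n,k}$ with $k\approx(1-d)n$. We ask whether the first observation can be reversed, and whether the second holds for the channels themselves. We have not found either question in the literature.

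The natural measure is Le Cam's deficiency $\delta(V,W)$ [6], [7]. It is the smallest total variation error, for the worst input, with which the output of $W$ can be produced from the output of $V$. For $\varepsilon\in(0,1)$, let
$$m_\varepsilon(n,k)=\max\{m\le n-k:\ \delta(W_{n,k},W_{n,k+m})\le\varepsilon\}$$
be the number of deletions that can be undone. For erasures the analogous number is zero when $\varepsilon<1/2$, since an erased bit of a uniform input can only be guessed.

Deletions behave differently. We prove that, for fixed $d,\varepsilon\in(0,1)$ and $k/n\to1-d$,
$$n^{a(d)-o(1)}\le m_\varepsilon(n,k)\le n^{b(d)+o(1)},\qquad 0<a(d)\le b(d)<\tfrac12, \tag{1}$$
with the explicit exponents given in (5) and (6). The lower bound implies that every code that withstands $dn$ random deletions withstands polynomially many more, with almost the same error probability.

We do not determine the exact exponent, but the two bounds approach $1/2$ at the same order for high deletion probabilities. If $\alpha(d)$ is any limit point of $\ln m_\varepsilon(n,\lfloor(1-d)n\rfloor)/\ln n$, then
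$$\alpha(d)=\frac12-\Theta\left(\frac1{\ln\frac1{1-d}}\right)\qquad(d\to1). \tag{2}$$

The output length of $W_n^d$ fluctuates on the scale $\sqrt n$, so the strict inequality $b(d)<1/2$ answers the second question. For fixed $d\in(0,1)$ and $k=(1-d)n+(t+o(1))\sqrt{nd(1-d)}$, we obtain
$$\delta(W_n^d,W_{n,k})\to\Phi(t),\qquad \delta(W_{n,k},W_n^d)\to1-\Phi(t), \tag{3}$$
where $\Phi$ is the standard normal distribution function.

The closest earlier work concerns independent samples. Le Cam [8] studied the deficiency between $k$ and $k+m$ observations, and Axelrod et al. [9], [10] obtained sharp rates for this problem under the name of sample amplification. For a wide class of $D$-dimensional product models, the number of samples that can be added is of order $k/\sqrt D$ [10]. Those results do not cover an ordered subsequence with hidden positions. Taking $D$ of order $n$ would suggest the exponent $1/2$, which by (1) and (2) is correct only in the limit $d\to1$. We take from [9] the ideas of hiding added symbols in sampling fluctuations and of proving impossibility with a verifier who knows the source. We also use long runs as markers, as is customary in deletion codes [11], [12].

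The idea behind (1) is that a long output run has almost certainly lost one of its bits, so it can be lengthened safely. Such runs are rare, and lengthening too many of them is detected by counting. For the converse, we construct random inputs on which every other way of gaining length risks producing a word that is not a subsequence of the input.

## II. Definition and basic properties of the deficiency

For channels $V,W$ with input set $\{0,1\}^n$ and finite output sets, let
$$\delta(V,W)=\min_{g}\max_{x\in\{0,1\}^n}\mathrm{TV}\big(g(V(x)),W(x)\big).$$
Here $g$ ranges over randomized maps, and $\mathrm{TV}\in[0,1]$ is the total variation distance between the two laws.

Throughout, $d\in(0,1)$ is fixed, $k=k_n$ satisfies $k/n\to1-d$, and
$$p=k/n,\qquad q=1-p.$$
Asymptotic estimates may depend on $d$ and on the sequence $k_n$, but never on the input.

We write $z\preceq x$ if $z$ is a subsequence of $x$, and $\rho(x)$ for the number of runs of $x$. If $z\preceq x$, then $\rho(z)\le\rho(x)$. In case of equality, every embedding sends the $i$-th run of $z$ into the $i$-th run of $x$.

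The first lemma collects the obvious simulations.

**Lemma 1.** *The deficiency satisfies the triangle inequality, and $\delta(W_{n,k},W_{n,k'})=0$ for $k'\le k$. If $K$ is binomial with parameters $n$ and $1-d$, then*
$$\delta(W_n^d,W_{n,k})\le P(K<k),\qquad \delta(W_{n,k},W_n^d)\le P(K>k).$$

*Proof.* Maps can be composed, and they do not increase total variation. This gives the triangle inequality. As in [1, Lemma 3], $W_{n,k'}$ is $W_{n,k}$ followed by $W_{k,k'}$. Finally, $W_n^d$ is $W_{n,K}$ with $K$ independent of the input. Further deletions therefore give an exact simulation outside the stated events. ∎

In particular, $\delta(W_{n,k},W_{n,k+m})$ is nondecreasing in $m$. Lower bounds will come from the following standard test.

**Lemma 2.** *Let $X$ be a random input and $\mathcal A$ a random set of words, with $(X,\mathcal A)$ independent of the channel noise. Then*
$$\delta(V,W)\ge P(W(X)\in\mathcal A)-\max_g P(g(V(X))\in\mathcal A),$$
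*where the maximum is over deterministic maps.*

*Proof.* For fixed $(X,\mathcal A)$ and any randomized map, the difference of the two probabilities is at most the total variation distance. Average over $(X,\mathcal A)$, and note that a randomized map is a mixture of deterministic ones. ∎

## III. Undoing deletions

Fix nonnegative weights $w_2,\dots,w_R$, and let $w$ be their maximum. Consider the following rule.

> Give weight $w_r$ to each occurrence of $r$ consecutive equal bits in the received word, for $2\le r\le R$. Choose one occurrence with probability proportional to its weight, and insert in it one more copy of its bit. If the total weight is zero, append a 0.

To analyze the rule, fix an input $x$ and a set $S\subseteq\{1,\dots,n\}$ of surviving positions. A *window* of $S$ is a set $I$ of at least two consecutive elements of $S$ on which $x$ is constant. A *spare* of $I$ is a position outside $S$, between $\min I$ and $\max I$, that carries the same bit. Let $s_S(I)$ be the number of spares.

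Let $N(S)$ be the total weight of the windows of sizes $2,\dots,R$, and $F(S)$ the total weight of those with no spare. Let $\bar N$ and $\bar F$ be their means when $S$ is a uniform $k$-set.

The next lemma bounds the error of the rule in terms of these two means.

**Lemma 3.** *If $\bar N>0$, the rule applied to $W_{n,k}(x)$ gives a word whose total variation distance from $W_{n,k+1}(x)$ is at most*
$$\frac{\bar F}{\bar N}+\frac{R^3w\,(n+1)}{\bar N\sqrt{k+1}}. \tag{4}$$

*Proof.* When the chosen window has a spare, pick a spare $i$ uniformly and put $S'=S\cup\{i\}$. The output of the rule is then $x$ restricted to $S'$. Let $\mu$ be the resulting sub-probability law of $S'$, and let $\pi$ be the uniform law on $(k+1)$-sets. The distance to be bounded is at most $\sum_{S'}(\pi(S')-\mu(S'))_+$.

Define $\tilde\mu$ like $\mu$, but give the window $I$ the mass $w_{|I|}/\bar N$ in place of $w_{|I|}/N(S)$. Then $\tilde\mu$ has total mass $1-\bar F/\bar N$, and
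$$\sum_{S'}(\tilde\mu(S')-\mu(S'))_+\le E\Big(\frac{N(S)}{\bar N}-1\Big)_+\le\frac{\mathrm{sd}(N)}{2\bar N},$$
where sd denotes standard deviation.

The triples $(S,I,i)$ that lead to a given $S'$ correspond bijectively to the windows $I'=I\cup\{i\}$ of $S'$ with a marked element $i$ other than the two extremes. Moreover, $s_S(I)=s_{S'}(I')+1$. Hence
$$\frac{\tilde\mu(S')}{\pi(S')}=\frac{n-k}{k+1}\,\frac{G(S')}{\bar N},\qquad G(S')=\sum_{r=2}^R\ \sum_{\substack{I'\text{ window of }S'\\|I'|=r+1}}\frac{(r-1)w_r}{s_{S'}(I')+1}.$$
This ratio has mean $1-\bar F/\bar N$ under $\pi$, so
$$\sum_{S'}(\pi(S')-\tilde\mu(S'))_+\le\frac{\bar F}{\bar N}+\frac{n-k}{k+1}\,\frac{\mathrm{sd}(G)}{2\bar N}.$$

It remains to bound the standard deviations. Removing one element from a set destroys at most $r$ windows of size $r$ and creates at most $r-1$. All other windows keep their spares. Thus $N$ and $G$ change by at most $R^3w$ under a removal, and by at most $2R^3w$ when one element is replaced by another.

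Now reveal the elements of the uniform set one at a time, in random order. The conditional laws given two possible values of the next element are coupled by transposing those values. The Doob martingale therefore has increments bounded by $2R^3w$, and both standard deviations are at most $2R^3w\sqrt{k+1}$. Adding the two estimates gives (4). ∎

To estimate $\bar N$ and $\bar F$, we group windows by the interval that they span. A *segment of type $(u,v)$*, with $u\ge2$, is an interval of positions whose endpoints carry the same bit, and which contains $u$ copies of that bit and $v$ copies of the other.

**Lemma 4.** *For every input and every $u\ge2$, the following hold.*

1. *There are at most $n$ segments with this value of $u$, and at least $\lfloor n/(2u)\rfloor$ of them have $v\le u$.*
2. *A segment of type $(u,v)$ is spanned by $\binom{u-2}{r-2}$ possible windows of size $r$, each with $u-r$ spares. Each occurs with probability at most $\min(p^r,q^v)$. Uniformly over $u+v\le\ln^2n$, this probability is $(1+o(1))p^rq^{u-r+v}$.*

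*Proof.* A segment is determined by $u$ and its left endpoint. In any interval of length $2u$ some bit occurs at least $u$ times, and its first $u$ occurrences span a segment with $v\le u$. This proves the first part.

A window spanning the segment consists of the two endpoints and $r-2$ of the other copies of their bit. It occurs with probability $\binom{n-u-v}{k-r}/\binom nk$, which has the stated asymptotics. It requires $r$ given positions to be kept and $v$ given positions to be deleted, which gives the upper bound. ∎

We are ready for the lower bound in (1). Let $a(d)=\max\{a_0(d),a_1(d)\}$, where
$$a_0(d)=\frac{\ln2\cdot\ln(1+d^2/2)}{8\ln\frac2d\cdot\ln\frac1{d(1-d)}},\qquad a_1(d)=\frac12-\frac{\ln(1+1/d)}{2\ln\frac1{1-d}}. \tag{5}$$
The first exponent is positive for all $d$. The second is the useful one for large $d$. For example, $a_1(0.9)>1/3$.

**Theorem 1.** *If $k/n\to1-d$ with $d\in(0,1)$, then*
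$$\delta(W_{n,k},W_{n,k+1})\le n^{-a(d)+o(1)}.$$
*Consequently, $\delta(W_{n,k},W_{n,k+m})\to0$ whenever $m\le n^\gamma$ for a fixed $\gamma<a(d)$.*

*Proof.* We apply Lemma 3 with two choices of weights, neither of which depends on $x$.

*The exponent $a_1$.* Take $R=\lceil\ln n/(2\ln(1/p))\rceil$ and $w_R=1$, with all other weights zero. By Lemma 4, $\bar F\le np^R\le\sqrt n$.

Put $u=\lceil R/(1-q^2)\rceil=O(\ln n)$. The value $R$ is within one of the mean of a binomial variable with parameters $u$ and $1-q^2$, so
$$\binom uR(1-q^2)^Rq^{2(u-R)}=n^{-o(1)}.$$
Counting only the segments with this $u$ and with $v\le u$, we get
$$\bar N\ge n^{1-o(1)}\binom uRp^Rq^{2u-R}=n^{1-o(1)}\Big(\frac q{1+q}\Big)^R.$$
Thus (4) is at most $n^{-1/2+o(1)}(1+1/q)^R=n^{-a_1(d)+o(1)}$.

*The exponent $a_0$.* A single window size fails for small $d$, because the input may have many runs of exactly that length. We use instead
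$$\kappa=\frac2q,\qquad w_r=\Big(\frac\kappa p\Big)^r,\qquad R=\Big\lfloor\frac{\ln n}{4\ln(1/(pq))}\Big\rfloor,\qquad u_0=\Big\lfloor\frac{R\ln2}{2\ln\kappa}\Big\rfloor.$$

Only segments with $u\le R$ contribute to $\bar F$. Those with $u+v>\ln^2n$ contribute $o(1)$ in total, by the bound $q^v$. By Lemma 4 and the binomial theorem, any other segment with $u\le R$ contributes
$$(1+o(1))\,\kappa^uq^v\ \text{ to }\bar F,\qquad (1+o(1))\,\kappa^2(\kappa+q)^{u-2}q^v\ \text{ to }\bar N.$$
The ratio of the two contributions is $(1+o(1))(1+q^2/2)^{2-u}$.

The segments with $u=R$ and $v\le R$ give $\bar N\ge n^{1-o(1)}(\kappa q)^R=n^{1-o(1)}2^R$. The segments with $u\le u_0$ contribute $O(n\kappa^{u_0})=O(n2^{R/2})$ to $\bar F$. Using the ratio for $u>u_0$, we obtain
$$\bar F/\bar N\le n^{o(1)}\big(2^{-R/2}+(1+q^2/2)^{-u_0}\big).$$
The second term of (4) is at most $n^{-1/2+o(1)}(pq)^{-R}\le n^{-1/4+o(1)}$. Since
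$$(1+q^2/2)^{u_0}\le\kappa^{u_0}\le2^{R/2}\le n^{1/4},$$
the whole of (4) is at most $n^{o(1)}(1+q^2/2)^{-u_0}=n^{-a_0(d)+o(1)}$.

This proves the first claim. For the second, apply it to the value $k'\in[k,k+m)$ that maximizes $\delta(W_{n,k'},W_{n,k'+1})$. This value also satisfies $k'/n\to1-d$, and the triangle inequality completes the proof. ∎

Theorem 1 limits how abruptly a code can fail as deletions are added.

**Corollary 1.** *Let $k/n\to1-d$ with $d\in(0,1)$, and let $m\le n^\gamma$ with $\gamma<a(d)$ fixed. There is a sequence $\varepsilon_n\to0$ with the following property. Every code of length $n$ with maximal error probability $\varepsilon$ on $W_{n,k}$ has a randomized decoder with maximal error probability at most $\varepsilon+\varepsilon_n$ on $W_{n,k-m}$.*

*Proof.* Apply the rule $m$ times and then run the original decoder. ∎

## IV. Limits on undoing deletions

This section proves the upper bound in (1), with
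$$b(d)=\min\left\{\frac d{1-d},\ \frac12-\frac1{60\ln\frac e{1-d}}\right\}. \tag{6}$$
We start with the first term. It comes from inputs whose runs are just long enough never to disappear.

**Lemma 5.** *If $n^\gamma\le m\le n-k$ for a fixed $\gamma>d/(1-d)$, then $\delta(W_{n,k},W_{n,k+m})\to1$.*

*Proof.* Choose $\xi>0$ with $(1+\xi)d/(1-d)<\gamma$. Throw $n$ balls independently and uniformly into $M=\lfloor k/((1+\xi)\ln n)\rfloor$ cells. Let $X=1^{\ell_1}0^{\ell_2}1^{\ell_3}\cdots$, where $\ell_i$ is the count in cell $i$. By symmetry, $W_{n,k'}(X)$ can be realized as the word built in the same way from the first $k'$ balls.

With probability at least $1-Me^{-k/M}\to1$, the first $k$ balls occupy all cells. Hence, with probability tending to one, $W_{n,k+m}(X)$ belongs to
$$\mathcal A=\{z:\ |z|=k+m,\ \rho(z)=M,\ z\preceq X\}.$$

Now fix a map $g$ and condition on the first $k$ balls, assuming that they occupy all cells. Let $y_i$ be their counts and $e_i=\ell_i-y_i$. The word $z=g(W_{n,k}(X))$ is now fixed. We may assume that it has length $k+m$ and $M$ runs, of lengths $z_i$. Let $E=\{i:z_i>y_i\}$. If $z\preceq X$, then $e_i\ge1$ for all $i\in E$ and $\sum_{i\in E}e_i\ge m$.

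Each $e_i$ is binomial with mean $O(\ln n)$, so $\max_ie_i\le\ln^2n$ with probability tending to one. This disposes of the case $|E|<m/\ln^2n$.

In the other case we use the negative association of multinomial counts [13], which gives $P(e_i\ge1\ \forall i\in E)\le\prod_{i\in E}P(e_i\ge1)$. Since
$$P(e_i=0)=(1-1/M)^{n-k}=n^{-(1+\xi)d/(1-d)+o(1)},$$
the product tends to zero. Lemma 2 concludes the proof. ∎

For large $d$, the runs of these inputs have so many spares that they can be lengthened freely. We need a run length distribution under which every short output run might have lost nothing. Such a distribution must allow some runs to disappear, and we arrange that the receiver can never be confident that one has. Set
$$\beta=\frac1{30\ln\frac e{1-d}},\qquad M=\lceil n^\beta\rceil,\qquad L=\Big\lceil\frac{3\beta\ln n}p\Big\rceil,\qquad r=\lceil14\beta\ln n\rceil.$$
Define a probability distribution on the positive integers by
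$$\nu(\ell)=c\,\psi(\ell)\,\ell^{-2}e^{-p\ell/3},\qquad \psi(\ell)=\begin{cases}n^{-4\beta},&\ell<L,\\1,&\ell\ge L.\end{cases}$$
Since $\sum_\ell\ell^{-2}<2$ and $\nu(L)\le1$, the normalizing constant satisfies $1/2\le c\le n^{\beta+o(1)}$.

A *core* is a random word $U=1^{\ell_1}0^{\ell_2}\cdots0^{\ell_{2T}}$, where $T$ is uniform on $\{1,\dots,M\}$ and the $\ell_i$ are independent with law $\nu$. Let $V$ be obtained from $U$ by independent deletions with probability $q$.

Every word $v$ has a unique representation
$$v=1^{v_1}0^{v_2}\cdots0^{v_{2s}},\qquad s\ge1,\quad v_1,v_{2s}\ge0,\quad v_2,\dots,v_{2s-1}\ge1,$$
and we use this notation for the value of $V$. We say that an event is *overwhelmingly likely* if its complement has probability $O(n^{-A})$ for every $A$.

The next lemma describes what $V$ reveals about $U$.

**Lemma 6.** *Let $\eta=n^{-7/15+\beta}$. For large $n$, the following hold.*

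1. *For every possible value $v$ of $V$, we have $P(T=s\mid V=v)\ge1/2$. If $1<i<2s$ and $v_i<r$, then $P(T=s,\ \ell_i=v_i\mid V=v)\ge\eta$.*
2. *The probability that $T\ne s$ or $\max_iv_i\ge r$ is at most $n^{-2\beta+o(1)}$.*
3. *It is overwhelmingly likely that all $\ell_i$ and all $v_i$ are at most $\ln^2n$.*

*Proof.* Let $f(j)=\sum_\ell\nu(\ell)\binom\ell jp^jq^{\ell-j}$ be the law of the number of survivors of one run. We have $\psi(i)\psi(\ell-i)\le\psi(\ell)$ and $\sum_{0<i<\ell}i^{-2}(\ell-i)^{-2}\le14\ell^{-2}$. Hence $\nu*\nu\le14c\,\nu$ pointwise. Independent deletion commutes with convolution, so
$$f*f\le14c\,f. \tag{7}$$
Moreover,
$$f(0)\le2cn^{-4\beta}+e^{-pL}\le n^{-3\beta+o(1)},\qquad \sum_jf(j)\Big(\frac43\Big)^j=\sum_\ell\nu(\ell)\Big(1+\frac p3\Big)^\ell\le2c. \tag{8}$$

Let $Q_t(v)=P(V=v\mid T=t)$. Then $Q_t(v)=0$ for $t<s$, and $Q_s(v)=\prod_if(v_i)$. If $t>s$, one of the $2t-2$ inner runs of $U$ has been deleted entirely, and its two neighbors act as a single run with survivor law $f*f$. A union bound over the deleted run, together with (7), gives
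$$Q_t(v)\le28Mc\,f(0)\,Q_{t-1}(v)\le\tfrac12Q_{t-1}(v)\qquad(s<t\le M),$$
because $Mc\,f(0)\le n^{-\beta+o(1)}$. Therefore $P(T=s\mid V=v)\ge1/2$, and
$$P(V=v)\le\frac2M\prod_if(v_i). \tag{9}$$

Given $T=s$ and $V=v$, the probability that $\ell_i=v_i$ is $\nu(v_i)p^{v_i}/f(v_i)$. For $1\le v_i<r$, this is at least
$$\tfrac12n^{-4\beta}r^{-2}\big(pe^{-1/3}\big)^r=n^{-7/15+16\beta/3+o(1)}\ge2\eta.$$
This proves the first part.

Next, $P(T\ne s)\le2Mf(0)\le n^{-2\beta+o(1)}$. Summing (9) over $s\le M$ and using (8), we find
$$P(\max_iv_i\ge h)\le8Mc\,(3/4)^h.$$
The second part follows by taking $h=r$, since $14\ln(4/3)>4$. The third follows by taking $h=\ln^2n$, together with the bound $\sum_{\ell\ge h}\nu(\ell)\le2ce^{-ph/3}$. ∎

We can now prove the converse.

**Theorem 2.** *Let $k/n\to1-d$ with $d\in(0,1)$. If $n^\gamma\le m\le n-k$ for a fixed $\gamma>b(d)$, then*
$$\delta(W_{n,k},W_{n,k+m})\to1.$$

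*Proof.* By Lemma 5 and monotonicity in $m$, it suffices to treat $m=\lceil n^\gamma\rceil$ with $(1-\beta)/2<\gamma<1/2$. Since $\beta\le1/30$, we have $m\ge n^{29/60}$.

*The input.* Let $H=\lceil\ln^3n\rceil$. Take independent cores $U^j$ and form the *blocks* $X^j=1^HU^j0^H$. We call the added words $1^H$ and $0^H$ *markers*. Put
$$B=2H+2M\ln^2n=n^{\beta+o(1)},\qquad J=\Big\lfloor\frac{n-2n^{3/4}}{E\min(|X^1|,B)}\Big\rfloor.$$
The denominator is at least $E[2T]>M$, so $J\le n^{1-\beta}$. Let $X$ consist of the first $n$ bits of $X^1\cdots X^J111\cdots$, and let $\Pi=n-\sum_j|X^j|$ be the length of the final padding.

Delete each bit of this infinite word independently with probability $q$. Let $Y$, $Y^j$ and $V^j$ be what remains of $X$, $X^j$ and $U^j$, and put $K=|Y|$. The variable $K$ is independent of the cores. Given $K=k'$, the word $Y$ is the output of $W_{n,k'}$. Both $P(K=k)$ and $P(K=k+m)$ are of order $n^{-1/2}$, so overwhelmingly likely events remain so under either conditioning.

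*A score close to the length.* For a word $z$, let $\Lambda(z)$ be the sum over its runs of $\min(\text{length},r)$. Put
$$\phi(x,z)=\Lambda(z)\,\mathbf 1\{\rho(z)=\rho(x)\},\qquad D_j=|Y^j|-\phi(X^j,Y^j).$$
Then $0\le D_j\le|X^j|$. If both markers of the block keep a bit and the event in Lemma 6(2) does not occur for its core, then $D_j\le2H$. Hence
$$E\min(D_j,B)^2\le4H^2+B^2n^{-2\beta+o(1)}=n^{o(1)}. \tag{10}$$

Let $\Delta=J\,E\min(D_1,B)$, and let $\mathcal E$ be the event that all of the following hold.

* (a) Every $|X^j|$ is at most $B$, and $n^{3/4}\le\Pi\le3n^{3/4}$.
* (b) Every marker keeps at least $pH/2$ bits, and no $V^j$ has a run longer than $\ln^2n$.
* (c) The number of surviving padding bits is within $n^{2/5}$ of $p\Pi$.
* (d) $|\sum_jD_j-\Delta|\le m/8$.

This event is overwhelmingly likely. Property (a) follows from Lemma 6(3) and Hoeffding's inequality for the variables $\min(|X^j|,B)$. Properties (b) and (c) follow from Lemma 6(3) and binomial tail bounds. For (d), apply Bernstein's inequality to the independent variables $\min(D_j,B)$, which equal $D_j$ under (a). By (10) their total variance is at most $n^{1-\beta+o(1)}$, which is smaller than $m^2$ by a power of $n$. The same is true of $Bm$.

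*The test.* Cut a word $z$ wherever a run of zeros is followed by a run of ones and both have length at least $pH/2$. If this produces exactly $J+1$ pieces $z^1,\dots,z^{J+1}$, call $z$ *well formed* and put
$$\sigma(z)=\sum_{j\le J}\phi(X^j,z^j).$$
On $\mathcal E$, the word $Y$ is well formed and its first $J$ pieces are $Y^1,\dots,Y^J$. With $\tau=p\Pi+\Delta$, properties (c) and (d) give
$$|\sigma(Y)-(K-\tau)|\le m/4. \tag{11}$$

Let $\mathcal A$ be the set of well-formed words $z$ such that
$$z^j\preceq X^j\ \text{ for all }j\le J,\qquad \sigma(z)\ge k-\tau+3m/4.$$
This set depends only on the cores. By (11), $P(Y\in\mathcal A\mid K=k+m)\to1$.

*No map passes the test.* Fix a deterministic map $g$. Let $\mathcal G$ be the list of the words $V^j$ and of the numbers of survivors of the markers. Append ones to $Y^1\cdots Y^J$ until the length is $k$, and let $Z$ be the image of this word under $g$. If the length already exceeds $k$, let $Z$ be empty. Then $Z$ is a function of $\mathcal G$, and $Z=g(Y)$ on $\mathcal E\cap\{K=k\}$.

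When $Z$ is well formed, call $j\le J$ *risky* if either

* (i) $\rho(Z^j)>\rho(Y^j)$, or
* (ii) $\rho(Z^j)=\rho(Y^j)$ and $\Lambda(Z^j)>\Lambda(Y^j)$.

If $j$ is not risky, then $\phi(X^j,Z^j)\le\phi(X^j,Y^j)$. Indeed, $\rho(Z^j)\le\rho(Y^j)\le\rho(X^j)$, and $\phi(X^j,Z^j)$ vanishes unless all three are equal. For every $j$ we also have $\phi(X^j,Z^j)\le2Mr$.

On $\mathcal E\cap\{K=k\}\cap\{g(Y)\in\mathcal A\}$, equation (11) gives $\sigma(Z)-\sigma(Y)\ge m/2$. Thus the following event $\mathcal B$, which is determined by $\mathcal G$, must occur: all markers keep at least $pH/2$ bits, $Z$ is well formed, and at least $m/(4Mr)$ indices are risky.

Now condition on a value of $\mathcal G$ in $\mathcal B$, without conditioning on $K$. The cores are then independent, and each has the conditional law studied in Lemma 6. Consider a risky index $j$, and use the notation of that lemma for its core. We have $\rho(Y^j)=2s$ and $\rho(X^j)=2T$.

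In case (i), $Z^j\not\preceq X^j$ whenever $T=s$. This has probability at least $1/2$.

In case (ii), there is an $i$ such that the $i$-th run of $Y^j$ is shorter than $r$ and shorter than the $i$-th run of $Z^j$. It is an inner run, because $pH/2\ge r$, so its length is $v_i$. Then $Z^j\not\preceq X^j$ whenever $T=s$ and $\ell_i=v_i$. This has probability at least $\eta$.

It follows that
$$P\big(\mathcal B,\ Z^j\preceq X^j\ \forall j\le J\big)\le(1-\eta)^{m/(4Mr)}\le\exp\big(-n^{1/60-o(1)}\big).$$
Adding $P(\mathcal E^c)$ and dividing by $P(K=k)$, we obtain $P(g(Y)\in\mathcal A\mid K=k)\to0$, uniformly in $g$. Lemma 2 completes the proof. ∎

Theorems 1 and 2 together prove (1).

## V. Independent deletions and behavior near $d=1$

We return to the comparison between $W_n^d$ and $W_{n,k}$. Since $b(d)<1/2$, the obvious simulations of Lemma 1 turn out to be asymptotically optimal.

**Theorem 3.** *Fix $d\in(0,1)$ and $t\in\mathbb R$. If $k=(1-d)n+(t+o(1))\sqrt{nd(1-d)}$, then*
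$$\delta(W_n^d,W_{n,k})\to\Phi(t),\qquad \delta(W_{n,k},W_n^d)\to1-\Phi(t).$$
*Moreover,*
$$\lim_{n\to\infty}\ \min_{0\le k\le n}\ \max\{\delta(W_n^d,W_{n,k}),\ \delta(W_{n,k},W_n^d)\}=\frac12.$$

*Proof.* Let $K$ be as in Lemma 1, and take $m=\lceil n^\gamma\rceil$ with $b(d)<\gamma<1/2$. By Lemma 1,
$$\delta(W_{n,k-m},W_{n,k})\le P(K>k-m)+\delta(W_n^d,W_{n,k}),$$
$$\delta(W_{n,k},W_{n,k+m})\le\delta(W_{n,k},W_n^d)+P(K<k+m).$$
Both left sides tend to one by Theorem 2. Since $m=o(\sqrt n)$, the central limit theorem gives the two lower bounds. Lemma 1 gives the matching upper bounds.

For the last claim, let $k_0=\lfloor(1-d)n\rfloor$, for which both deficiencies tend to $1/2$. If $k\ge k_0$, then $\delta(W_n^d,W_{n,k})\ge\delta(W_n^d,W_{n,k_0})$. If $k\le k_0$, then $\delta(W_{n,k},W_n^d)\ge\delta(W_{n,k_0},W_n^d)$. ∎

Thus the approximation of [1], although exact for the limiting capacity, does not extend to the channels themselves at any fixed $d\in(0,1)$. The following precise form of (2) shows that it fails by a smaller and smaller power of $n$ as $d$ approaches one.

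**Corollary 2.** *Fix $\varepsilon\in(0,1)$. For each $d$, let $\alpha(d)$ be any limit point of $\ln m_\varepsilon(n,\lfloor(1-d)n\rfloor)/\ln n$. Then*
$$\frac1{60}\le\liminf_{d\to1}\Big(\frac12-\alpha(d)\Big)\ln\frac1{1-d}\le\limsup_{d\to1}\Big(\frac12-\alpha(d)\Big)\ln\frac1{1-d}\le\frac{\ln2}2.$$

*Proof.* By (1), $a_1(d)\le\alpha(d)\le b(d)$. Substitute (5) and (6). ∎

The constants in Corollary 2 have not been optimized. At the other end of the interval, (1) shows that $\alpha(d)\to0$ as $d\to0$, with $d^{2+o(1)}\le\alpha(d)\le d/(1-d)$. The correct power of $d$ remains open, as does the existence of the limit of $\ln m_\varepsilon/\ln n$. The rule of Section III only lengthens runs, and a rule that also lengthens other periodic stretches may do better when $d$ is small.
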